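# Exact Context Complexity of Personalized Invariance for Out-of-distribution Generalization in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated client needs a predictor that keeps its personal causal features and ignores spurious ones, yet it usually sees few training contexts. Tang, Guo and Zhang give such a guarantee in a linear model with $d$ inputs, $\tau$ shared invariant features and $q_i$ personal ones. They require $d-\tau+d/\tau$ clients, and $d-(\tau+q_i)+d/(\tau+q_i)$ contexts on client $i$ itself. We replace these sufficient counts with a necessary and sufficient condition for generic instances, valid for all ranks and every allocation of contexts to clients. In a large enough federation, client $i$ needs exactly $1+\min\{\lfloor d/(\tau+1)\rfloor,\ d-\tau-q_i\}$ contexts. One explicit inequality says what "large enough" means, and two clients can satisfy it. The lower bounds apply to every algorithm. We also give a closed-form method for generic non-Gaussian data.

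## 1 Introduction

Personalized federated learning fits a separate model to each client. Invariant learning seeks models that remain accurate in unseen contexts. Combining them is difficult, because personal and spurious features both look unstable when clients are compared.

Tang, Guo and Zhang [1] formalized this goal as *personalized invariance* and proposed the method PerInvFL. Their out-of-distribution (OOD) guarantee [1, Theorem 3] applies the theorem for invariant risk minimization (IRM) [2] twice, once across clients and once within a client. As a result, the optimal personalized predictor is guaranteed only to a client that has enough contexts to run IRM alone. Other clients fall back on the global predictor. This leaves open how many contexts collaboration can save.

We answer this question in the same linear model, where spurious features may depend arbitrarily on the causal features and the noise. Information flows in both directions. The shared features give each client $\tau$ extra equations per context, and a client with surplus equations helps to determine the shared features. Our contributions are as follows.

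- We characterize exactly when the global predictor and each personalized predictor can be learned, including all boundary cases (Theorem 1). The local count is below that of [1] for all parameter values. When $\tau+q_i\ll d$, it is smaller by a factor of about $\tau+1$.
- We give a two-stage method that attains this local count for every model, using $d-\tau+2$ contexts in total, however they are distributed (Theorem 2).
- The lower bounds use centered Gaussian data. For an open dense set of distributions, $d$ contexts in total and one per client suffice, with a polynomial-time estimator (Theorem 3).

## 2 Related work

### 2.1 Personalized Federated Learning

The closest results are [1] and its successors FedSDR [3] and FedPIN [4]. The latter two separate personal features from shortcuts through conditional independence relations implied by particular causal graphs. We assume no such relation for the spurious features. The idea of using global invariant features as an anchor appears in FedPIN.

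### 2.2 Out-of-distribution Generalization

Arjovsky et al. [2] show that linear IRM of rank $r$ generalizes from more than $d-r+d/r$ contexts in general position. Rosenfeld et al. [5] prove that IRM needs linearly many contexts in a Gaussian classification model. Further guarantees hold when the invariant features have a fixed distribution [6, 7, 8], are a subset of the coordinates [9], or form an uncorrelated block of a factor model [10]. These results do not cover the model studied here.

Several of our tools are borrowed. Known exogenous variables are used for multi-environment identification in [11]. Environments and nonlinear functions of exogenous variables are classical instruments [12, 13]. Our uniqueness proof adapts the equilibrium stress argument from generic global rigidity [14, 15].

## 3 Problem formulation

**Notations.** Inputs are $X\in\mathbb R^d$, targets are $Y\in\mathbb R$, and the loss is squared error. Client $j\in[N]$ has $K_j\ge1$ training contexts, and $K=\sum_jK_j$. Context $e$ has a second-moment matrix $S_e\succ0$ of $(X,Y)$. We write
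$$\Sigma_e=\mathbb E_e[XX^\top],\qquad g_e(v)=\mathbb E_e[X(v^\top X-Y)].$$
The orthogonal projector onto a subspace $W$ is $P_W$. As in [1], we work with population distributions unless stated otherwise.

### 3.1 Invariant Learning

A pair $(W,v)$ with $v\in W\subseteq\mathbb R^d$ is *invariant* on a set of contexts if $g_e(v)\perp W$ for each of them. Its *rank* is $\dim W$. This is the IRM constraint for a linear featurizer with row space $W$ and resulting predictor $v$ [2, Theorem 4].

### 3.2 Personalized invariance

Fix known ranks $\tau,q_j\ge1$ with $\tau+q_j<d$, and put
$$n=d-\tau,\qquad l_j=d-\tau-q_j.$$
A *model* consists of subspaces $U\subset U_j$ of dimensions $\tau$ and $\tau+q_j$ with $\bigcap_jU_j=U$, a global predictor $\nu\in U$, and personalized predictors $\theta_j\in U_j\setminus U$. We write $u_j=\theta_j-\nu$. Models exist exactly when $\sum_jl_j\ge n$, which we assume. In particular, $N\ge2$.

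**Assumption 1 (Personalized and global invariance).** In every training or test context of client $j$:

1. $Y=\theta_j^\top X+\epsilon$, where $\epsilon$ has mean zero and is independent of $P_{U_j}X$;
2. $\mathbb E[Y\mid P_UX]=\nu^\top X$.

This is the linear structural model of [1, Theorem 3], with $U$ and $U_j$ the row spaces of the global and personalized featurizers. The condition $\theta_j\notin U$ expresses informative personalization under squared loss.

Assumption 1 implies
$$g_e(\nu)\perp U,\qquad g_e(\theta_j)\perp U_j.\tag{1}$$
These conditions are linear in $S_e$. Every positive definite solution is realized by a centered Gaussian context satisfying Assumption 1.

An *instance* is a model together with training moments satisfying (1). Instances form a manifold $\mathcal I$. Like [1, 2], we require general position of the second moments, which here means excluding a Lebesgue null set.

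**Definition 1.** A target, $\nu$ or $\theta_i$, is *learnable* if some function of the training distributions returns it for almost every instance, on all contexts that satisfy Assumption 1 and have that instance's moments.

Learning $\theta_i$ gives the first conclusion of [1, Theorem 3]. Indeed, in every context of client $i$ we have $\mathbb E[Y\mid\theta_i^\top X]=\theta_i^\top X$, and the test error $\mathbb E\epsilon^2$ is minimal among all functions of $P_{U_i}X$. Conversely, a predictor with this error in every context equals $\theta_i^\top x$ almost everywhere, as a Gaussian context with $\epsilon$ independent of $X$ shows. Learning $\nu$ gives the second conclusion, an invariant predictor for every client.

*Table 1: Guarantees for $\theta_i$ in this model. The quantity $F$ is defined in (2).*

| Method | Contexts on client $i$ | Federation | Converse |
|---|---|---|---|
| Local IRM [2] | $>l_i+d/(\tau+q_i)$ | not used | no |
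| PerInvFL [1] | $\ge l_i+d/(\tau+q_i)$ | $N\ge n+d/\tau$ | no |
| Theorem 1 | $\ge1+\min\{\lfloor d/(\tau+1)\rfloor,l_i\}$ | $F>0$ | yes |
| Theorem 1 | $\ge l_i+2$ | $F\le0$ | yes |

## 4 Subspace-constrained learning framework

### 4.1 Algorithm Design

PerInvFL ties local models to the global one by a distance penalty. We instead require the local feature space to contain the global one, and we impose invariance exactly. Let
$$\kappa_i=1+\min\{\lfloor d/(\tau+1)\rfloor,\ l_i\}.$$

**Algorithm 1 (Anchored invariant learning).**

1. Clients upload their matrices $S_e$.
2. The server finds a rank-$\tau$ pair $(\hat U,\hat\nu)$ invariant on all contexts and broadcasts it.
3. If $K_i\ge\kappa_i$, client $i$ minimizes its training risk over pairs $(W,v)$ of rank $\tau+q_i$ that are invariant on its contexts and satisfy $W\supset\hat U$. It returns $v$. Otherwise it returns $\hat\nu$.

In the *joint version*, the server selects any model satisfying (1) on all training contexts.

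The next method uses information beyond second moments.

**Algorithm 2 (Closed form).**

1. The server solves $\nu^\top\mathbb E_eX=\mathbb E_eY$ over all $e$ and sets $U=\operatorname{span}\{g_e(\nu)\}^\perp$.
2. Client $i$ draws independent $\xi_1,\dots,\xi_{d-1}\sim N(0,I_d)$. It finds a unit vector $v$ orthogonal to $\mathbb E_e[X\exp(-\|P_UX-\xi_k\|^2)]$ for all $k$ and all its contexts $e$.
3. Using any one of its contexts, it returns $\nu+v\,\mathbb E_e[v^\top X\,(Y-\nu^\top X)]/(v^\top\Sigma_ev)$.

### 4.2 Theoretical analysis

Define the surplus of client $j$ and of the federation by
$$
s_j=\begin{cases}\max\{0,\ K_j(\tau+1)-d\},&K_j\le l_j,\\ \tau l_j,&K_j>l_j,\end{cases}
\qquad F=\tau(K-n-1)+\sum_{j=1}^Ns_j.\tag{2}
$$
Note that $s_i>0$ if and only if $K_i\ge\kappa_i$.

**Theorem 1 (Out-of-distribution Generalization).** *For all ranks and all $(K_1,\dots,K_N)$:*

1. *The global predictor $\nu$ is learnable if and only if $F>0$.*
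2. *The personalized predictor $\theta_i$ is learnable if and only if*
$$K_i\ge l_i+2,\qquad\text{or}\qquad F>0\ \text{ and }\ K_i\ge\kappa_i.$$

*The positive results use only second moments. When $F>0$, they are attained by the joint version of Algorithm 1. The negative results hold even if all contexts are known to be centered Gaussian.*

**Remark 1.** The counts in [1] force $K\ge N\ge n+2$ and $K_i\ge l_i+2$. Hence they imply $F>0$ and $K_i>\kappa_i$. To interpret $F$, note that $(U,\nu)$ has $\tau(n+1)$ degrees of freedom and each context supplies $\tau$ equations for it. Client $j$ supplies $s_j$ more after accounting for its own unknowns.

Theorem 1 excludes a null set of models. With $n+2$ contexts in total, no model needs to be excluded.

**Theorem 2 (Every model).** *Fix any model and let $K\ge d-\tau+2$. For almost all moments satisfying (1), Algorithm 1 recovers $(U,\nu)$, and every client with $K_i\ge\kappa_i$ returns $\theta_i$.*

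**Theorem 3 (Beyond second moments).** *Suppose that*

- *(i) the means $\mathbb E_eX$ span $\mathbb R^d$;*
- *(ii) the vectors $g_e(\nu)$ span $U^\perp$;*
- *(iii) only multiples $v$ of $u_i$ satisfy $\mathbb E_e[v^\top X\mid P_UX]=0$ in all training contexts of client $i$.*

*Then Algorithm 2 returns $\theta_i$ almost surely. With finite fourth moments and $m$ independent samples per context, its plug-in version has error $O_P(m^{-1/2})$.*

*If $K\ge d$, then for every model these conditions are open and dense, in the 2-Wasserstein topology, among training contexts in which $P_UX$ has a density on $U$. This includes the case where every $K_j=1$.*

All proofs are in the Appendix.

## 5 Numerical illustration

Take $d=512$, $\tau=64$ and all $q_j=16$. The guarantee in [1] asks for 456 clients and 439 contexts on the target client. Table 2 evaluates Theorem 1 for clients with equal numbers of contexts.

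*Table 2: Clients needed to learn all personalized predictors.*

| Contexts per client | at most 7 | 8 | 20 | 116 |
|---|---|---|---|---|
| Minimum number of clients | impossible | 56 | 14 | 2 |

## 6 Conclusion

We determined which allocations of contexts permit personalized OOD generalization in the linear model of [1]. Collaboration can reduce a client's requirement from nearly $d$ contexts to about $d/(\tau+1)$. The results assume squared loss and known ranks, and they concern the algorithms above rather than the penalized PerInvFL objective. We do not know whether the thresholds of Theorem 1 can be attained in polynomial time.

## A Appendix

We use three standard facts about semialgebraic sets and maps [16]. Images do not increase dimension. A family with base of dimension $a$ and fibers of dimension at most $b$ has dimension at most $a+b$. A set of dimension $a$ is locally an $a$-dimensional submanifold outside a semialgebraic subset of smaller dimension.

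### A.1 Preliminary lemmas

For a context $e$ of client $j$, put $\gamma_e=g_e(\nu)$ and $h_e=g_e(\theta_j)$. The symmetric solutions $S_e$ of (1) are parametrized by $\mathbb E_eY^2$, a vector $h_e\in U_j^\perp$, and a symmetric $\Sigma_e$ with $\Sigma_eu_j\in U^\perp$. Since $\gamma_e=h_e-\Sigma_eu_j$, the pair $(\gamma_e,h_e)$ ranges over all of $U^\perp\times U_j^\perp$.

Identify $a\in\mathbb R^d$ with the linear form $a^\top x$, and let $r(v)=y-v^\top x$. Juxtaposition denotes the product of linear forms. A matrix $S_e$ pairs with quadratic forms by expectation, so $\langle S_e,b\,r(v)\rangle=-b^\top g_e(v)$. Thus (1) says that $S_e$ annihilates
$$C_j=U\,r(\nu)+U_j\,r(\theta_j)=\{a\,u_j+b\,r(\theta_j):a\in U,\ b\in U_j\}.$$
Call such a form *nondegenerate* if $a\ne0$, $b\notin U$ and $b\notin\mathbb Ru_j$.

**Lemma 1.** *Let $e$ be a context of client $j$. Let primes denote a second model satisfying (1) with the same $S_e$.*

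- *(a) If $v\in\nu+\mathbb Ru_j$ and $v^\top g_e(v)=0$, then $v\in\{\nu,\theta_j\}$.*
- *(b) If $b\ne0$ and $b\,r(v)\in C_j$, then $b\in U_j$. Moreover, either $v\in\nu+\mathbb Ru_j$, or both $v\in\theta_j+U$ and $b\in\mathbb Ru_j$.*
- *(c) If $C_j'$ contains a nondegenerate element of $C_j$, then $\theta_j'=\theta_j$, and*
$$\nu=\nu'\quad\text{or}\quad\nu\in\theta_j'+U'.\tag{3}$$
- *(d) If $C_j'$ contains $a\,r(\nu)$ with $a\ne0$, then (3) holds.*

*Proof.* (a) For $v=\nu+tu_j$, we have $v^\top g_e(v)=t(t-1)u_j^\top\Sigma_eu_j$.

(b) Comparing coefficients of $y$ gives $b\in U_j$ and $b(\theta_j-v)=a\,u_j$ for some $a\in U$. The claim follows from unique factorization.

(c) Let $Q=a\,u_j+b\,r(\theta_j)=a'u_j'+b\,r(\theta_j')$ be nondegenerate. A factorization of $Q$ over $\mathbb C$ would have the form $b\,r(v)$. Then $b(\theta_j-v)=a\,u_j\ne0$, so $b$ would be parallel to $a$ or $u_j$. Hence $Q$ is irreducible and has rank at least 3.

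If $p_1p_2+p_3p_4$ has rank at least 3, the range of its symmetric matrix is $\operatorname{span}(p_1,\dots,p_4)$. Indeed, the range lies in this span, and the rank is 4 when the span has dimension 4. Therefore
$$\operatorname{span}(a,u_j,b,r(\theta_j))=\operatorname{span}(a',u_j',b,r(\theta_j')).$$
It follows that $\delta=\theta_j'-\theta_j$ lies in $U_j\cap U_j'$. By (1), $\delta^\top\Sigma_e\delta=\delta^\top(g_e(\theta_j')-g_e(\theta_j))=0$, so $\delta=0$.

Now $a\,u_j=a'u_j'\ne0$. If $u_j$ is parallel to $a'$, then $\nu\in\theta_j'+U'$. If $u_j$ is parallel to $u_j'$, then $\nu\in\nu'+\mathbb Ru_j'$, and (a) for the primed model gives (3).

(d) Apply (b) and then (a) to the primed model with $v=\nu$. ∎

We also use a *counting principle*. Fix a model and a semialgebraic family of pairs of dimension at most $t$. Suppose invariance of each pair imposes more than $t$ independent linear conditions on the moments, beyond (1). Then for almost all moments no pair in the family is invariant. This holds because the incidence set has smaller dimension than the space of moments.

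**Lemma 2.** *Fix a model, $1\le\rho<d$, and a set $E$ of at least $d-\rho+2$ contexts. For almost all moments, every rank-$\rho$ pair $(W,v)$ invariant on $E$ has $v\in\{\nu,\theta_j,u_j\}$ for some client $j$ owning a context in $E$.*

*Proof.* Consider any other $v$. By Lemma 1(a), we may assume it lies on none of these clients' lines $\nu+\mathbb Ru_j$.

First take the pairs for which no such $j$ has both $v\in\theta_j+U$ and $u_j\in W$. By Lemma 1(b), each context imposes $\rho$ conditions. The family has dimension at most $\rho(d-\rho+1)<\rho|E|$.

For each remaining pair and a suitable $j$, the vector $v-u_j$ is a nonzero element of $U$. So $v$ and $u_j$ are independent elements of $W$, and this family has dimension at most $\tau+(\rho-2)(d-\rho)$. Each context imposes at least $\rho-1$ conditions, and
$$(\rho-1)(d-\rho+2)-\tau-(\rho-2)(d-\rho)=n+\rho-2>0.$$
The counting principle excludes both families. ∎

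### A.2 Proof of Theorem 1

We first find a block structure in the linearization of (1). If $F>0$, dependencies among its rows force uniqueness. If $F\le0$, independence of its rows makes a planted second solution persist under perturbation.

We enlarge $\mathcal I$ by dropping the condition $\bigcap_jU_j=U$, which adds only a null set. The server still selects a model satisfying it. Dropping positive definiteness as well gives a vector bundle $\bar{\mathcal I}$ in which $\mathcal I$ is open.

This bundle and the parameter spaces below are Zariski-open parts of towers of Grassmann and vector bundles, so they are irreducible. A lower bound on a matrix rank that holds at one point therefore holds almost everywhere. In particular, we may verify finitely many rank bounds separately, and at points that are not positive definite.

#### Step 1: The linearized equations

Fix $U$ with an orthonormal basis whose elements are denoted $w$, and take $u_j\in U^\perp$. Complete $u_j$ to a basis of $U_j\cap U^\perp$ by $q_j-1$ vectors denoted $p$.

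A tangent vector to the space of models has the following coordinates:

- each $w$ moves by $A_w\in U^\perp$;
- $\nu$ moves by $v_0=\sigma+\sum_w(\nu^\top w)A_w$, with $\sigma\in U$;
- $\theta_j$ moves by $v_j\in\mathbb R^d$;
- each $p$ of client $j$ moves by $A_p\in U_j^\perp$.

Differentiate $w^\top g_e(\nu)$, $w^\top g_e(\theta_j)$, $\theta_j^\top g_e(\theta_j)$ and $p^\top g_e(\theta_j)$ with $S_e$ fixed. The rows of the Jacobian are
$$\gamma_e^\top A_w+w^\top\Sigma_ev_0,\quad h_e^\top A_w+w^\top\Sigma_ev_j,\quad(h_e+\Sigma_e\theta_j)^\top v_j,\quad h_e^\top A_p+p^\top\Sigma_ev_j.$$

Now take
$$\Sigma_e=D_e+\eta\Big(P_U+\sum_w(wB_{ew}^\top+B_{ew}w^\top)\Big),$$
where $D_e$ is symmetric and supported on $U^\perp$, and $B_{ew}\in U^\perp\cap u_j^\perp$. Then $\Sigma_eu_j\in U^\perp$ and $\gamma_e=h_e-D_eu_j$.

Replace $A_w$ by $\eta A_w$, divide the first two kinds of rows by $\eta$, and let $\eta\to0$. With $\bar v_j=P_{U^\perp}v_j$, the rows become
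$$
\begin{aligned}
G_{ew}&:\ \gamma_e^\top A_w+w^\top\sigma, & L_{ew}&:\ h_e^\top A_w+w^\top v_j+B_{ew}^\top\bar v_j,\\
R_e&:\ (h_e+D_eu_j)^\top\bar v_j, & R_{ep}&:\ h_e^\top A_p+p^\top D_e\bar v_j.
\end{aligned}
$$
We use the same names for the original rows. A rank lower bound for the limiting rows also holds for the original rows at small $\eta\ne0$.

#### Step 2: A block triangular form

For client $j$, use the $L$ and $R$ rows of only $k_j=\min\{K_j,l_j+1\}$ contexts. Fix one of them as a reference context $e_j$. Among the $\tau(k_j-1)$ rows $L_{ew}$ with $e\ne e_j$, call $s_j$ *shared* and the other $m_j$ *private*. By (2),
$$m_j=\min\{\tau(K_j-1),\ n-K_j\}\ \text{ if }K_j\le l_j,\qquad m_j=0\ \text{ otherwise}.$$

Choose the shared rows client after client, cycling through the basis vectors $w$. Each client then shares at most $k_j-1\le l_j$ rows for each $w$. The totals $t_w$ of shared rows differ by at most one, and
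$$\sum_w(K-1+t_w-n)=F.\tag{4}$$
Hence all summands are nonnegative if $F\ge0$, and all are nonpositive if $F\le0$. Set $B_{ew}=0$ except on private rows.

*Shared blocks.* For fixed $w$, the $G$ rows, reference rows and shared rows involve only $A_w$, $w^\top\sigma$ and the scalars $w^\top v_j$. Eliminate these scalars using one row $G_{e_0w}$ and the reference rows. This leaves $K-1+t_w$ rows in $A_w$, with coefficient vectors
$$\gamma_e-\gamma_{e_0}\quad\text{and}\quad h_e-h_{e_j}.\tag{5}$$
These vectors can be prescribed arbitrarily in $U^\perp$, by choosing $U_j$ orthogonal to its at most $l_j$ vectors of the second kind. So the block generically has full column rank if $K-1+t_w\ge n$, and full row rank if $K-1+t_w\le n$.

*Private blocks.* The private block of client $j$ consists of its $R$ rows and private $L$ rows, restricted to the unknowns $\bar v_j$ and $A_p$. The whole matrix is block triangular, with the shared and private blocks on the diagonal.

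If $K_j>l_j$, the private block is square of size $q_j(l_j+1)$ and generically invertible. To see this, take $u_j$ and the $p$ orthonormal, let $D_e$ act as the identity on their span, and choose the $h_e$ affinely independent in $U_j^\perp$. The rows become $h_e^\top\bar v_j+u_j^\top\bar v_j$ and $h_e^\top A_p+p^\top\bar v_j$. They form $q_j$ separate invertible systems of size $l_j+1$.

#### Step 3: Dependencies among the rows when $F>0$

For clients with $s_j=0$, omit the $L$ and $R$ rows and the unknowns $v_j,A_p$. For other clients with $K_j\le l_j$, omit the rows $R_{ep}$ and the unknowns $A_p$.

The remaining unknowns form the tangent space $T$ to the parameters $(U,\nu)$, the $\theta_j$ with $s_j>0$, and the $U_j$ with $K_j>l_j$. The remaining rows of context $e$ correspond to a subspace $C_e\subseteq C_j$, equal to one of
$$U\,r(\nu),\qquad U\,r(\nu)+(U+\mathbb R\theta_j)\,r(\theta_j),\qquad C_j.$$
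Let $J:\bigoplus_eC_e\to T^*$ send a tuple of forms to the corresponding combination of rows. By (1), this map does not depend on the choice of bases, and it is defined on all of $\bar{\mathcal I}$. A *stress* is an element $(Q_e)$ of $\ker J$.

**Claim.** *Let $F>0$. For almost every instance and each client $i$, some stress has a component $Q_e$ at a context of $i$ that is nondegenerate if $s_i>0$, and a nonzero element of $U\,r(\nu)$ if $s_i=0$.*

*Proof.* Let $\varphi$ be one of the linear maps on $C_e$ specified below. Suppose that at one point there is a nonzero functional $\varphi_0$, factoring through $\varphi$, such that $J$ maps $\{\varphi_0(Q_e)=0\}$ onto $T^*$. Then $\operatorname{rank}(J,\varphi)>\dim T$ at that point, and hence almost everywhere. This inequality gives a stress with $\varphi(Q_e)\ne0$.

So it suffices to show that the rows spanning $\{\varphi_0=0\}$ have full column rank somewhere. We use Steps 1 and 2 with $\nu=0$ and $e_0\ne e$.

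All remaining private blocks generically have full column rank. For $K_j>l_j$ this was shown above. For $K_j\le l_j$ and $s_j>0$, the $K_j$ generic rows $R_e$ have a kernel of dimension $n-K_j=m_j$ that does not contain $u_j$. Suitable $m_j$ vectors $B_{ew}\perp u_j$ reduce this kernel to zero.

Suppose $s_i=0$. Let $e$ be a context of $i$ and $\varphi$ the identity. By (4), some $w$ has $K-1+t_w>n$. Let $\varphi_0$ be the coefficient of $G_{ew}$. Deleting this row preserves full column rank.

Suppose $s_i>0$. Carry out Step 2 with only $s_i-1$ shared rows for client $i$, keeping $m_i$ private rows. One row $L_{ew}$ with $e\ne e_i$ is then spare. Since $F-1\ge0$, the system without it has full column rank. Write $Q_e=a\,u_i+b\,r(\theta_i)$ and consider three maps.

- **$\varphi=a$.** Let $\varphi_0$ be the coefficient of $G_{ew}$. Delete $G_{ew}$ and make the spare row shared. The number of free vectors in (5) is unchanged.
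- **$\varphi=b\bmod\mathbb Ru_i$.** Let $\varphi_0=w^\top b$, the sum of the coefficients of $G_{ew}$ and $L_{ew}$. Replace $G_{ew}$ by $G_{ew}-L_{ew}$. Its vector in (5) becomes $\gamma_e-\gamma_{e_0}-h_e+h_{e_i}$, which is still free.
- **$\varphi=b\bmod U$.** Let $\varphi_0$ be the coefficient of $R_e$. Delete $R_e$ and make the spare row private. The remaining $R$ rows have a kernel of dimension $m_i+1$, which generically injects into $U^\perp/\mathbb Ru_i$ through $\bar v_i$. Indeed, if $\bar v_i=tu_i$, then $R_{e_i}$ gives $t\,u_i^\top D_{e_i}u_i=0$, so $t=0$. Any unknowns $A_p$ then vanish, because the client's vectors $h$ span $U_i^\perp$ when $K_i>l_i$. Thus $m_i+1$ private rows reduce the kernel to zero.

Each map is therefore nonzero on the space of stresses for almost every instance. A real vector space is not the union of three proper subspaces, so one stress makes all three nonzero. ∎

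#### Step 4: Sufficiency

Let $F>0$, and let $\pi$ send an instance to its moments $(S_e)$. Along any curve of instances, extend a stress by keeping its coefficients constant in smoothly moving bases. Differentiating $\sum_e\langle S_e,Q_e\rangle=0$ gives $\sum_e\langle\dot S_e,Q_e\rangle=0$. Thus stresses annihilate the image of $d\pi$.

Let $\varrho$ be the generic rank of $d\pi$. The set $Z=\pi(\mathcal I)$ has dimension $\varrho$ and is locally a $\varrho$-dimensional manifold outside a smaller-dimensional set. The preimage of that set is semialgebraic with empty interior, so it is null. Hence, at almost every instance $x$, the image of $d\pi$ is the tangent space of $Z$ at $\pi(x)$.

Let primes denote any model consistent with $\pi(x)$. Near $\pi(x)$, the set $Z$ contains the linear space of all moments consistent with the primed model. That linear space therefore lies in the tangent space of $Z$. Consequently, every stress at $x$ satisfies $Q_e\in C_j'$ for all contexts $e$ of every client $j$.

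The Claim and Lemma 1(c, d) now give $\theta_j'=\theta_j$ whenever $s_j>0$, and they give (3) for every $j$. If $\nu\ne\nu'$, then $\nu\in\theta_j'+U'\subset U_j'$ for all $j$. This gives $\nu\in U'$ and then $\theta_j'\in U'$, a contradiction. So the joint algorithm returns all the claimed targets.

Finally, suppose $K_i\ge l_i+2$, with $F$ arbitrary. By Lemma 2, for almost all moments the locally invariant pairs of rank $\tau+q_i$ have predictors in $\{\nu,\theta_i,u_i\}\subset U_i$. The pair $(U_i,\theta_i)$ is among them, and $\theta_i$ uniquely minimizes the risk on $U_i$. Selecting the pair of least risk returns $\theta_i$.

#### Step 5: Necessity

Take all contexts centered Gaussian, so that the learner sees only the moments. We may also reveal some parameters. Let $\pi$ now send an instance to the moments and the revealed parameters. Its target is the manifold defined by those constraints that involve only revealed quantities.

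**Ambiguity criterion.** *Suppose $x,x'\in\mathcal I$ have different targets, $\pi(x)=\pi(x')$, and $d\pi$ is onto at $x$. Then the target is not learnable.*

To prove this, choose a neighborhood $O$ of $x$ on which $\pi$ is a submersion. Since $d\pi$ is onto almost everywhere, there is a nonempty open set $O'$ near $x'$ on which $\pi$ is also a submersion, with $\pi(O')\subset\pi(O)$. Choose these sets so that their target values are disjoint. By Fubini's theorem in submersion charts, a learner that is correct almost everywhere would have its output in both sets of values at almost every point of $\pi(O')$. This is impossible.

The map $d\pi$ is onto whenever the remaining constraints have a Jacobian of full row rank in the hidden parameters.

**Case A: $F\le0$.** Let $H=\{j:K_j\ge l_j+2\}$, and reveal $(U_j,\theta_j)$ for $j\in H$. We show that $\nu$ and all $\theta_j$ with $j\notin H$ are not learnable.

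For $j\in H$, the $L$ and $R$ rows and the unknowns $v_j,A_p$ disappear. The constraint $U\subset U_j$ instead contributes the rows $h^\top A_w$, with $h$ in a basis of $U_j^\perp$. These serve as the client's $s_j=\tau l_j$ shared rows. For $j\notin H$ we have $k_j=K_j$, so Step 2 includes all its rows. By (4), $K-1+t_w\le n$ for all $w$. In particular, $q_j=n-l_j\ge K-1\ge2$ for $j\in H$.

Let $\nu=w_1$ be one of the basis vectors, and fix a unit vector $z\in U^\perp$. Impose the following on all contexts:
$$
\begin{aligned}
j\notin H:&\quad z\notin U_j, &&\Sigma_ez\in U_j^\perp, &&z^\top(h_e+\Sigma_ez)=0;\\
j\in H:&\quad z\in U_j\setminus\mathbb Ru_j, &&\Sigma_ez\in U^\perp, &&z^\top(\gamma_e+\Sigma_ez)=0.
\end{aligned}\tag{6}
$$
For a fixed model, the conditions on the moments are linear, and they have positive definite solutions. For $j\notin H$, choose $\Sigma_e$ making the $w$, $u_j$, the $p$ and $z$ orthonormal, and choose $h_e$ with $z^\top h_e=-1$. For $j\in H$, make the $w$, $z$ and $u_j-z$ orthonormal. In both cases take $\mathbb E_eY^2$ large.

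*A second model.* Let $M=I+zw_1^\top$. Put $U'=MU$ and $\nu'=\nu+z$. For $j\notin H$, put $U_j'=MU_j$ and $\theta_j'=\theta_j+z$. Leave the other clients unchanged. The required inclusions hold, and $\theta_j'\notin U'$ for all $j$.

By (6), $\gamma_e+\Sigma_ez$ is orthogonal to $U+\mathbb Rz$ in every context. For $j\notin H$, the vector $h_e+\Sigma_ez$ is orthogonal to $U_j+\mathbb Rz$. So the primed model satisfies (1), and it changes every target under consideration.

*Full row rank within (6).* In Step 1, take all $B_{ew}\perp z$, so that $\Sigma_ez=D_ez$. For $j\notin H$, the vectors $h_e\in U_j^\perp$ and $D_eu_j\in U^\perp\cap z^\perp$ remain arbitrary, since $z^\top D_ez$ can be set to satisfy (6). The only new restriction on $(\gamma_e,h_e)$ is thus $z^\top\gamma_e=z^\top h_e$. For $j\in H$, the vector $\gamma_e$ remains arbitrary in $U^\perp$.

Consider a shared block. Choose distinct values for the numbers $z^\top\gamma_e$. This fixes the $z$-coordinates of its at most $n$ coefficient vectors, and they are not all zero. Choose the other $n-1$ coordinates generically, so that the vectors are independent. Then choose each $U_j$ orthogonal to the vectors of its shared rows. These have nonzero $z$-coordinates for $j\notin H$ and zero $z$-coordinates for $j\in H$, as (6) requires.

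Consider a private block with $K_j\le l_j$. The $h_e$ are generically independent, so the $A_p$ can give the rows $R_{ep}$ any values. The coefficient vectors of the rows $R_e$ are arbitrary in $U^\perp$. The $m_j$ vectors $B_{ew}$ are arbitrary in a subspace of dimension $n-2$. Since $m_j\le n-2$ and $K_j+m_j\le n$, the block generically has full row rank.

For $K_j=l_j+1$, the invertible example in Step 2 is compatible with (6). Take $z\in U_j^\perp$ and adjust $D_e$ on $U_j^\perp$, which does not affect those rows.

Hence, for some model, the Jacobian has full row rank at a point of the linear space (6). It then has full row rank on a dense subset of that space, including a positive definite point. The ambiguity criterion applies.

**Case B: $s_i=0$.** Reveal everything except $(U_i,\theta_i)$, and impose the first line of (6) on client $i$ only. Put
$$\theta_i'=\theta_i+z,\qquad U_i'=U+\mathbb R\theta_i'+\operatorname{span}\{p\}.$$
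Since $h_e+\Sigma_ez\perp U_i+\mathbb Rz$, this gives a second consistent model.

The hidden unknowns are $v_i$ and the $A_p$. The reference rows are the coordinates $w^\top v_i$. Because $s_i=0$, all other rows belong to the private block, which has full row rank as in Case A. Passing to a positive definite point as before, we conclude that $\theta_i$ is not learnable.

Cases A and B cover all the negative assertions. ∎

### A.3 Proof of Theorem 2

*Server step.* The pair $(U,\nu)$ is feasible. By Lemma 2, for almost all moments every feasible predictor is $\nu$ or one of the finitely many vectors $\theta_j,u_j$.

Each of the latter vectors $v$ lies outside $U$, and hence outside some $U_k$. Then $v\,r(v)\notin C_k$, so $v^\top g_e(v)\ne0$ for almost all moments of a context of client $k$. Thus $\hat\nu=\nu$. The $K\ge n$ generic vectors $\gamma_e$ span $U^\perp$, so $\hat U=U$.

*Client step.* Let $(W,v)$ be feasible, so that $W\supset U$. Suppose $v=v^*+a$ with $v^*\in\{\nu,\theta_i\}$ and $a\in U$. Then
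$$a^\top\Sigma_ea=a^\top(g_e(v)-g_e(v^*))=0,$$
so $a=0$. Together with Lemma 1(a), this shows that any feasible $v\notin\{\nu,\theta_i\}$ lies outside $U$, $\theta_i+U$ and $\nu+\mathbb Ru_i$. For such $v$, Lemma 1(b) shows that no nonzero form $b\,r(v)$ lies in $C_i$.

If $K_i(\tau+1)>d$, apply the counting principle to the pairs $(U+\mathbb Rv,v)$. They have $d$ parameters and impose $K_i(\tau+1)$ conditions.

If $K_i>l_i$, apply it to the pairs $(W,v)$ themselves. They have $q_il_i+\tau+q_i$ parameters and impose at least $(l_i+1)(\tau+q_i)$ conditions, which is larger by $\tau l_i$.

In both cases only $\nu$ and $\theta_i$ can remain. The predictor $\theta_i$ is feasible, and in each context its risk is below that of $\nu$ by $u_i^\top\Sigma_eu_i>0$. ∎

### A.4 Proof of Theorem 3

*Correctness.* Assumption 1 gives $\mathbb E_eY=\nu^\top\mathbb E_eX$. So (i) and (ii) determine $\nu$ and $U$.

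Assumption 1 also gives $\mathbb E_e[u_i^\top X\mid P_UX]=0$, so $u_i$ is orthogonal to all vectors computed in step 2. Fix $v\notin\mathbb Ru_i$. By (iii), for some $e$ the function
$$\xi\mapsto\mathbb E_e[v^\top X\exp(-\|P_UX-\xi\|^2)]$$
is the Gaussian convolution of a nonzero finite signed measure. It is therefore analytic and not identically zero. Each new $\xi_k$ thus almost surely lowers the dimension of the common orthogonal complement, until that complement equals $\mathbb Ru_i$. Step 3 recovers the scale, because $Y-\nu^\top X=u_i^\top X+\epsilon$.

*Samples.* The plug-in version uses least squares and smallest singular subspaces. These operations are locally Lipschitz at the population values, by the ranks just established. The sign of $v$ does not affect the output. The Gaussian test functions are bounded and Lipschitz, so an error in $P_U$ changes their empirical moments by at most a constant times that error times the sample mean of $\|X\|^2$. All errors are therefore $O_P(m^{-1/2})$.

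*Openness.* Conditions (i) and (ii) are rank conditions on moments. By the argument above, (iii) holds exactly when finitely many of the vectors in step 2 span $u_i^\perp$. All these vectors are continuous in the 2-Wasserstein topology.

*Density.* It suffices to treat the three open conditions separately. In a context of client $j$, we perturb $X$, keep $\epsilon$, and redefine $Y=\theta_j^\top X+\epsilon$. In each perturbation below, $P_{U_j}X$ remains a function of its old value, $\mathbb E[u_j^\top X\mid P_UX]=0$ persists, and $P_UX$ keeps a density. So the perturbed context is admissible.

For (i), translate $X$ by a vector in $u_j^\perp$. This moves its mean freely in that hyperplane. The hyperplanes are not all equal, since $\bigcap_jU_j=U$. Hence $K\ge d$ generic means span $\mathbb R^d$.

For (ii), replace $X$ by $X+t\,u_j^\top X$ with $t\in U^\perp$. The derivative of $\gamma_e$ at $t=0$ is
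$$t\mapsto-(u_j^\top\Sigma_eu_j)\,t-(u_j^\top t)\,\Sigma_eu_j.$$
If this vanishes, pairing with $u_j$ gives $u_j^\top t=0$, and then $t=0$. So each $\gamma_e$ can be moved freely in a neighborhood within $U^\perp$, and $K\ge n$ of them generically span it.

For (iii), in one context of client $i$, replace $X$ by $X+\eta\,\phi(P_UX)$, where $\phi$ is bounded with values in $(U+\mathbb Ru_i)^\perp$. Since $P_UX$ has a density, we can choose the $n-1$ coordinates of $\phi(P_UX)$ so that, together with the $\tau$ coordinates of $P_UX$, they are linearly independent in $L^2$.

Let $v$ run through a basis of $U$ followed by a basis of $(U+\mathbb Ru_i)^\perp$. The Gram determinant of the functions $\mathbb E[v^\top X\mid P_UX]$ is a polynomial in $\eta$ with nonzero leading coefficient. These vectors $v$ span a complement of $\mathbb Ru_i$, so (iii) holds for all but finitely many $\eta$. ∎
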